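# Limit Cycles and the Critical Temperature of Natural Actor-Critic with Compatible Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural actor-critic (NAC) with compatible function approximation uses a critic whose features are the scores of the current policy. The non-asymptotic analysis of its single-loop form lets the length $k$ of the eligibility trace grow with the sample budget. This paper asks whether the policy converges when the trace is held fixed. For softmax policies, we show that the mean dynamics converge on every uniformly mixing MDP *if and only if* the trace is geometric. For any other trace, including the $k$-step trace with any $k\ge1$, there is an MDP with two decision states on which every initial policy but one is drawn into a periodic orbit. The single-trajectory algorithm follows this motion for exponentially long. We then determine how much entropy regularization restores convergence. For the $k$-step trace and mixing rate $\rho$, the critical temperature is
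$$(1+o(1))\,\rho^{k+1}\sqrt{\frac{k}{2\pi(1-\rho^2)}}\qquad(k\to\infty).$$
Above it, the mean dynamics converge exponentially on every such MDP. Below it, they can cycle from an open set of initial policies.

## 1 Introduction

NAC (Kakade, 2001; Peters and Schaal, 2008) moves a policy along an estimate of the natural gradient supplied by a critic. With compatible features (Sutton et al., 1999), the critic's parameter is itself this estimate. Wang et al. (2024) analyze a single-loop, single-trajectory version for average-reward MDPs, with a $k$-step temporal difference (TD) critic. They bound the critic's bias by $O(\rho^k)$ and take $k$ of order $\log T$, so that the bias is negligible over $T$ steps.

In practice the trace is a fixed design choice. Their experiments, for example, use $k=128$. The bias then persists and moves with the policy, and a bound on its size does not say whether the policy settles. This raises two questions. *For which fixed traces does NAC converge? When it does not, how much regularization makes it converge?*

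### 1.1 Challenges and Contributions

We answer the first question for all traces. Geometric traces are the only ones that guarantee convergence of the mean dynamics, however fast the MDP mixes (Theorem 1). The failure carries over to the sampled algorithm (Theorem 2).

For the second question, we prove a convergence condition valid for any trace (Theorem 3). For $k$-step traces we find the threshold, including its leading constant (Theorem 4). The size of the bias suggests a threshold of order $\rho^k$, and differentiating a $k$-step kernel factor by factor suggests $k\rho^k$. The true order is $\sqrt k\,\rho^k$.

The main challenge in the upper bound is that policy improvement, on which the usual analyses rest, is no longer available. We use coordinates in which the geometric part of the dynamics is exactly linear. The derivative of the remainder is then controlled by a martingale whose conditional variances telescope. The challenge in the lower bound is to make these estimates tight at all states at once, and to turn the resulting instability into a rotation.

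**Table 1. Guarantees for different weightings of future rewards.**

| Reference | Weights | Guarantee |
|---|---|---|
| Agarwal et al. (2021); Cen et al. (2022) | geometric | global convergence |
| Wang et al. (2024) | $k$-step, $k\asymp\log T$ | bound on the best iterate |
| Eshwar et al. (2024) | quasi-hyperbolic | any limit is an equilibrium |
| Cao and Wang (2026) | weighted discounting | regularized policy iteration converges under strong discounting |
| This paper | any trace | convergence on all MDPs iff geometric |
| This paper | $k$-step | asymptotically exact critical temperature |

### 1.2 Related Work

**Biased policy gradients.** A geometric trace of scores gives a discounted approximation to the average-reward gradient (Baxter and Bartlett, 2001). Nota and Thomas (2020) show that such updates need not be gradients. Chen (2026) constructs cycles for optimistic policy iteration, caused by nonuniform sampling. Our cycles occur with tabular policies and a fully converged critic.

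**Time-inconsistent control.** Non-geometric discounting creates conflict between an agent's successive selves (Strotz, 1955). Bayraktar et al. (2023) prove that entropy-regularized equilibria exist, and Eshwar et al. (2024) identify the limit of a learning algorithm on the assumption that it converges. The closest work is Cao and Wang (2026). They prove convergence of regularized policy iteration under sufficiently strong discounting, and give one example with a period-two orbit. Their spaces are more general than ours and their iteration is different. Our condition allows weak discounting, and our counterexamples cover every non-geometric trace.

**Techniques.** Our coordinates come from the mirror-descent and Hessian views of natural policy gradient (Neu et al., 2017; Müller and Montúfar, 2024). The variance estimate is related to the total-variance argument of Azar et al. (2013). The constructions draw on reward shaping (Ng et al., 1999), limit cycles of replicator equations with self-interaction (Schuster et al., 1981), and the sensitivity of majority (O'Donnell, 2014). The unraveling of bounded memory in Appendix C parallels an argument of Bhaskar et al. (2013).

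## 2 Preliminaries

**Markov decision processes.** We consider finite MDPs with kernel $P$ and rewards $R(s,a)\in[0,1]$. Each state has at most $A$ actions, where $A\ge2$ is fixed. The number of states is unrestricted. We write $X_j=(s_j,a_j)$, and denote the stationary state distribution and average reward of a policy by $d_\pi$ and $J(\pi)$. Under a square root, $\pi$ denotes the circle constant.

**Policies and compatible features.** We use softmax policies $\pi_\omega(a|s)\propto e^{\omega(s,a)}$. The compatible features are $\phi_\omega=\nabla_\omega\log\pi_\omega$, and the Fisher matrix is $F_\omega=\mathbb E[\phi_\omega\phi_\omega^\top]$ under the stationary law. Entropy regularization at temperature $\tau\ge0$ replaces the reward by $r^\pi=R-\tau\log\pi$.

**Traces.** A *trace* is a summable sequence $w_j\in[0,1]$ with $w_0=1$. It is *geometric* if $w_j=\lambda^j$ for some $\lambda\in[0,1)$. The *$k$-step trace* has $w_j=1$ for $j\le k$ and $w_j=0$ afterwards. Define
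$$Q_w^\pi(s,a)=\mathbb E^\pi\Big[\sum_{j\ge0}w_j\,r^\pi(X_j)\,\Big|\,X_0=(s,a)\Big].$$

## 3 Main Results

With the $k$-step trace and $\tau=0$, the following is the NAC algorithm of Wang et al. (2024).

**Algorithm 1 (compatible NAC with trace $w$).** Start from $\omega_0$, $\|\theta_0\|_2\le B$ and $\eta_0\in[0,1]$. At time $t$, let $\pi_t=\pi_{\omega_t}$ and $\phi_t=\phi_{\omega_t}$. Draw $s_{t+1}\sim P(\cdot|X_t)$ and $a_{t+1}\sim\pi_t(\cdot|s_{t+1})$, and set
$$
\begin{aligned}
\delta_t&=r^{\pi_t}(X_t)-\eta_t+\big(\phi_t(X_{t+1})-\phi_t(X_t)\big)^\top\theta_t,\\
z_t&=\textstyle\sum_{j=0}^t w_j\,\phi_{t-j}(X_{t-j}),\\
\eta_{t+1}&=\eta_t+\gamma\big(r^{\pi_t}(X_t)-\eta_t\big),\\
\theta_{t+1}&=\Pi_B(\theta_t+\alpha\delta_tz_t),\\
\omega_{t+1}&=\omega_t+\beta\theta_t .
\end{aligned}
$$
Here $\Pi_B$ projects onto the Euclidean ball of radius $B$.

**Assumption 1 ($\rho$-mixing).** For a fixed $\rho\in(0,1)$, we have $P(\cdot|s,a)=(1-\rho)\nu+\rho\tilde P(\cdot|s,a)$, where $\tilde P$ is a kernel and $\nu$ is a distribution with full support.

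This Doeblin condition makes every policy uniformly ergodic at rate $\rho$. All MDPs below satisfy it.

### 3.1 Critic: Fixed Traces

**Proposition 1.** *For fixed $(\omega,\theta,\eta)$, the stationary mean of the critic update is*
$$\mathbb E[\delta z]=\mathbb E[\phi_\omega Q_w^{\pi_\omega}]-F_\omega\theta .$$

So the bootstrap term has mean zero, and the critic simply regresses the $w$-weighted return on the scores. This reflects the known fact that compatible features cannot represent a state value (Peters and Schaal, 2008).

For softmax policies, the mean update vanishes exactly when $\theta-Q_w^\pi$ is a function of the state alone. Adding such a function to $\omega$ does not change the policy. Let
$$(K_\pi f)(s,a)=\sum_{s',a'}\tilde P(s'|s,a)\,\pi(a'|s')f(s',a'),\qquad v_j=\rho^jw_j .$$
By induction on $j$, $\mathbb E^\pi[f(X_j)|X_0=\cdot\,]$ equals $\rho^jK_\pi^jf$ plus a constant. With a converged critic, the actor therefore follows the *NAC flow*
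$$\dot\omega=Q^\pi:=\sum_{j\ge0}v_jK_\pi^j\,r^\pi,\qquad \pi=\pi_\omega. \tag{1}$$
The field is smooth with at most linear growth, so solutions exist for all $t\ge0$.

Fix any $g\in[0,1)$ and define the *defects* $e_j=v_j-gv_{j-1}$ for $j\ge1$. Let $m_\omega(s)=\log\sum_a e^{\omega(s,a)}$.

**Proposition 2.** *The map $\omega\mapsto\xi=\omega-g\tilde Pm_\omega$ is a diffeomorphism with derivative $I-gK_\pi$. The policies generated by (1) are those generated by*
$$\dot\xi=R-\tau\xi+\sum_{j\ge1}e_jK_\pi^j\,r^\pi. \tag{2}$$

For a geometric trace and $g=\rho\lambda$, equation (2) is linear. For the $k$-step trace and $g=\rho$, it has one nonlinear term.

### 3.2 Convergence and Cycling of NAC

**Theorem 1.** *Fix $\rho\in(0,1)$ and a trace $w$.*

*(i) If $w$ is geometric, the policy converges along (1) for every MDP, every $\tau\ge0$ and every $\omega_0$.*

*(ii) Otherwise there is an MDP, with two actions at two states and one action elsewhere, such that at $\tau=0$ every trajectory not started at the uniform policy tends to a nonconstant periodic orbit. For all small $\tau>0$, convergence still fails on a nonempty open set of initial policies.*

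In this MDP we remove the redundant softmax parameters and write $\pi_x(a|u)\propto e^{ax_u}$ for $u\in\{1,2\}$ and $a\in\{\pm1\}$. Let $\theta^*(x)$ be the critic's fixed point, so that the flow is $\dot x=\theta^*(x)$.

**Theorem 2.** *Run Algorithm 1 on this MDP with $\tau=0$, $B\ge1$ and $x_0\neq0$. There is a compact set $\mathcal K$, containing no zero of $\theta^*$, with the following property. For each $\epsilon>0$ there is $c>0$ such that, if $\alpha,\gamma,\beta/\alpha\le c$, then for every $T$, with probability at least $1-c^{-1}Te^{-c/\alpha}$,*
$$x_t\in\mathcal K\quad(0\le t\le T),\qquad \|\theta_t-\theta^*(x_t)\|_2\le\epsilon\quad\big(1/(c\alpha)\le t\le T\big).$$

Thus the critic tracks its target while the actor keeps moving at speed of order $\beta$.

**Remark 1.** For the $k$-step trace, the example can be arranged so that $J(\pi_t)$ also oscillates (Appendix B.1). These results do not contradict Wang et al. (2024). The cycles move at speed $O(\rho^k)$, which is negligible when $k$ grows with $T$ as it does there.

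### 3.3 Critical Temperature of NAC

Define
$$\sigma_j^2=\frac{j}{1-g^2}+\frac1{(1-g)^2},\qquad L=\Big(\frac12+\tau(2+\log A)\Big)\sum_{j\ge1}|e_j|\,\sigma_j .$$

**Theorem 3.** *Suppose $L<\tau$ for some $g\in[0,1)$. Then on every MDP the flow has a unique stationary policy, and every trajectory converges to it at rate $O(e^{-(\tau-L)t})$.*

The condition measures departure from geometric decay. For example, quasi-hyperbolic weights $w_j=b\lambda^j$ ($j\ge1$) have the single defect $e_1=-(1-b)g$ when $g=\rho\lambda$. As $b\to1$, a temperature of order $1-b$ suffices for any fixed $\lambda$.

Our main result finds the threshold for truncated traces. The $k$-step trace is the case $\lambda=1$.

**Theorem 4.** *Let $w_j=\lambda^j$ for $j\le k$ and $w_j=0$ afterwards, with $\lambda\in(0,1]$. Put $g=\lambda\rho$ and*
$$\tau_k^*=g^{k+1}\sqrt{\frac{k}{2\pi(1-g^2)}} .$$
*For each $\epsilon\in(0,1)$ there is $k_0(\epsilon,g,A)$ such that the following hold for $k\ge k_0$.*

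*(i) If $\tau\ge(1+\epsilon)\tau_k^*$, then on every MDP all trajectories of (1) converge to a unique policy, at rate $O(e^{-\epsilon\tau t/4})$.*

*(ii) If $0<\tau\le(1-\epsilon)\tau_k^*$, there is a two-action MDP on which the flow has a nonconstant periodic orbit, and convergence fails on a nonempty open set of initial policies.*

*Proof sketch.* The full proof is in Appendix C.

**Step 1 (Sensitivity).** Perturb $\xi$ in a direction of sup norm one. The derivative of $K_\pi^{k+1}R$ is the covariance of $R(X_{k+1})$ with a martingale of scores.

**Step 2 (Contraction).** For every policy, this martingale gains variance at asymptotic rate at most $1/(1-g^2)$. A Gaussian comparison bounds the Lipschitz constant of the nonlinear term in (2) by $(1+o(1))\tau_k^*+o(1)\tau$.

**Step 3 (Extremal MDP).** The state stores the last $k+1$ actions. After shaping, each action is rewarded for agreeing with the majority of the next $k$. Giving consecutive actions correlation $g$ attains the variance bound.

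**Step 4 (Rotation).** A rarely switching label couples two copies of this system with a sign twist. The instability then produces a rotating annulus that attracts nearby policies.

## 4 Conclusion

A compatible critic does not bootstrap on average, so its trace acts as a discount function. Only geometric traces make the NAC flow converge on all MDPs. For $k$-step traces, the regularization needed for convergence exceeds the truncation bias by a factor of order $\sqrt k$.

Theorems 3 and 4 concern the mean flow, and the extremal MDP has $2^{k+2}$ states. We leave open the threshold for MDPs of size polynomial in $k$, and the sample complexity above the threshold.

## Appendix A. Supporting Lemmas and Proofs of Propositions 1 and 2

### A.1 Proofs of the Propositions

*Proof of Proposition 1.* Consider the stationary chain indexed by $\mathbb Z$, with $z=\sum_jw_j\phi(X_{-j})$. Given $s_t$ and the past, $\phi(X_t)$ has mean zero. Hence $\mathbb Ez=0$, and scores at different times are orthogonal. This gives $\mathbb E[z\phi(X_1)^\top]=0$ and $\mathbb E[z\phi(X_0)^\top]=F_\omega$. By stationarity,
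$$\mathbb E[z\,r^\pi(X_0)]=\sum_jw_j\mathbb E[\phi(X_0)r^\pi(X_j)]=\mathbb E[\phi\,Q_w^\pi].\qquad\square$$

*Proof of Proposition 2.* The map $\omega\mapsto\xi+g\tilde Pm_\omega$ is a $g$-contraction in sup norm, so each $\xi$ has exactly one preimage. The derivative of $\tilde Pm_\omega$ is $K_\pi$, and $I-gK_\pi$ is invertible. This proves the first claim.

Replace (1) by $\dot\omega=Q^\pi-\tau m_\omega$, which generates the same policies. Then
$$\dot\xi=(I-gK_\pi)(Q^\pi-\tau m_\omega)=r^\pi+\sum_{j\ge1}e_jK_\pi^jr^\pi-\tau m_\omega+\tau g\tilde Pm_\omega .$$
Substituting $r^\pi=R-\tau\omega+\tau m_\omega$ gives (2). $\square$

### A.2 Supporting Lemmas

In this subsection $(X_j)$ follows $K=K_\pi$ from an arbitrary $X_0$. Given $\xi'$ with $\|\xi'\|_\infty\le1$, put
$$Z=(I-gK)^{-1}\xi',\qquad h(s,a)=Z(s,a)-\sum_{a'}\pi(a'|s)Z(s,a'),\qquad M_j=\sum_{i=1}^jh(X_i).$$
Then $M_j$ is a mean-zero martingale with increments bounded by $2/(1-g)$.

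**Lemma 1.** *We have $\mathbb EM_j^2\le\sigma_j^2$. Let $\Lambda_j$ be the supremum of $\mathbb E|M_j|$ over all MDPs, policies, directions $\xi'$ and starting points. Then*
$$\limsup_{j\to\infty}\frac{\Lambda_j}{\sqrt j}\le\sqrt{\frac{2}{\pi(1-g^2)}} .$$

*Proof.* Let $Y=KZ$, so that $Z=\xi'+gY$ and $|Y|\le1/(1-g)$. Cauchy–Schwarz with weights $1-g^2$ and $g^2$ gives $Z^2\le(1-g^2)^{-1}+Y^2$. By the law of total variance,
$$\mathbb E[h(X_{i+1})^2|X_i]\le\operatorname{Var}\big(Z(X_{i+1})|X_i\big)\le\frac1{1-g^2}+\mathbb E[Y(X_{i+1})^2|X_i]-Y(X_i)^2 .$$
Taking expectations and summing over $i<j$ proves the first claim.

For the second, we use Lindeberg's replacement method. Fix $b$ and split $M_j$ into $N=\lceil j/b\rceil$ blocks of length at most $b$. Given the past, each block sum $D$ has mean zero and variance at most $\sigma_b^2$. Also $|D|\le2b/(1-g)$.

Let $\mathcal N$ be standard normal and $\psi_n(x)=\mathbb E|x+\sigma_b\sqrt n\,\mathcal N|$. Then $\psi_n''\ge0$, $|\psi_n'''|\le1/(\sigma_b^2n)$, and $\psi_{n+1}(x)=\mathbb E\psi_n(x+\sigma_b\mathcal N)$. Comparing second-order Taylor expansions gives
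$$\mathbb E[\psi_n(x+D)\mid\text{past}]\le\psi_{n+1}(x)+C/n,$$
where $C$ depends only on $b$ and $g$. Start from $|x|\le\psi_1(x)$ and remove the blocks from last to first. This yields
$$\mathbb E|M_j|\le\sigma_b\sqrt{2(N+1)/\pi}+C(1+\log N).$$
Divide by $\sqrt j$, let $j\to\infty$, and then let $b\to\infty$. $\square$

**Lemma 2.** *For $j\ge1$, the map $\xi\mapsto K_\pi^jr^\pi$ is Lipschitz in sup norm with constant $\frac12\Lambda_j+\tau(2+\log A)\sigma_j$.*

*Proof.* Differentiate in direction $\xi'$. By Proposition 2, the derivative of $\omega$ is $Z$, so that of $\log\pi$ is $h$. The likelihood-ratio formula shows that the derivative of $K_\pi^jr^\pi$ is
$$\mathbb E[r^\pi(X_j)M_j]-\tau\mathbb Eh(X_j)=\mathbb E\big[(R(X_j)-\tfrac12)M_j\big]-\tau\,\mathbb E[\log\pi(a_j|s_j)\,M_j].$$
The first term has magnitude at most $\Lambda_j/2$. Since $\mathbb P(-\log\pi(a_j|s_j)>t)\le Ae^{-t}$, the $L^2$ norm of $\log\pi(a_j|s_j)$ is at most $2+\log A$. Cauchy–Schwarz and Lemma 1 bound the second term. $\square$

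## Appendix B. Convergence and Cycling Analysis

### B.1 Proof of Theorem 1

**Part (i).** Take $g=\rho\lambda$, so that all defects vanish. If $\tau>0$, equation (2) gives $\xi_t\to R/\tau$.

If $\tau=0$, then $Q^\pi$ is the action-value function of the $g$-discounted MDP with kernel $\tilde P$. Let $a^*(\cdot)$ be an optimal policy of that MDP, with state kernel $\tilde P_*$. Along the flow, $\frac{d}{dt}\log\pi_t(a|s)=Q^{\pi_t}(s,a)-V^{\pi_t}(s)$. The performance difference identity gives
$$\int_0^T(V^*-V^{\pi_t})\,dt=(I-g\tilde P_*)^{-1}\log\frac{\pi_T(a^*(\cdot)|\cdot)}{\pi_0(a^*(\cdot)|\cdot)} .$$
The right side is bounded above uniformly in $T$. Hence the nonnegative function $Q^*-Q^{\pi_t}=g\tilde P(V^*-V^{\pi_t})$ is integrable in time. So $\omega_t-tQ^*$ converges, and therefore $\pi_t$ converges.

**Part (ii): construction.** Take $g=v_1$, so that $e_1=0$. Since $w$ is not geometric, $e_{n+1}\ne0$ for some $n\ge1$. Let $p>0$ be small, and put
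$$\Gamma=\begin{pmatrix}3&-8\\1&-2\end{pmatrix},\qquad\tilde\Gamma=\operatorname{sign}(e_{n+1})\,\Gamma/11 .$$
The decision states are $1$ and $2$, with actions $\pm1$. Action $a$ at state $u$ pays $-g(1-p)a$. Under $\tilde P$ it leads:

- with probability $1-p$, to a state $c_a$ that pays $a$ and moves to an absorbing state $o$;
- with probability $p\max(a\tilde\Gamma_{uu'},0)$, along a path that reaches decision state $u'$ exactly $n$ steps after the decision;
- otherwise, to $o$.

All other rewards are zero, and $\nu$ is uniform. Mapping the rewards affinely from $[-1,1]$ to $[0,1]$ only halves the speed of the flow.

Let $y_u=\tanh x_u$ be the mean action, and let $N_{uu'}=\sum_a\pi(a|u)\max(a\tilde\Gamma_{uu'},0)$. Starting from a decision state, decisions occur only at times $mn$. A decision $a$ at time $mn$ contributes $(1-p)\,a\,e_{mn+1}$ in expectation to the sum in (1). The term $m=0$ vanishes, so
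$$\dot x_u=\tfrac12\big(Q^\pi(u,1)-Q^\pi(u,-1)\big)=\frac{1-p}2\sum_{m\ge1}p^m e_{mn+1}\,(\tilde\Gamma N^{m-1}y)_u .$$
We have $|e_j|\le1$, and both $\tilde\Gamma$ and $N$ have sup-norm operator norm at most one. After a constant rescaling of time,
$$\dot x=\Gamma y+E(y),\qquad\|E(y)\|_\infty\le\frac{11p}{(1-p)|e_{n+1}|}\,\|y\|_\infty, \tag{3}$$
where $E$ is smooth.

**Part (ii): planar dynamics.** The matrix $\Gamma$ has trace $1$ and determinant $2$. For small $p$, the origin is therefore the only zero of (3), and it is a source.

For $r\ge1$, consider the parallelogram $|x_2|\le r$, $|x_1-4x_2|\le5r$. First ignore $E$.

- On the face $x_2=r$, we have $\dot x_2=y_1-2y_2\le1-2\tanh1<-\frac12$.
- On the face $x_1-4x_2=5r$, we have $x_1\ge r$, so $\frac d{dt}(x_1-4x_2)=-y_1<-\frac34$.

The opposite faces are symmetric. For small $p$, the field (3) thus points strictly inward on all these parallelograms, and every trajectory is bounded. A source cannot lie in the limit set of another trajectory. By the Poincaré–Bendixson theorem, every nonzero trajectory tends to a periodic orbit.

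Near the source there is a positive definite quadratic form $q$ whose derivative along the field is positive away from $0$. For large $r$ and small $q_0>0$, the set
$$\mathcal K=\{x:\ |x_2|\le r,\ |x_1-4x_2|\le5r,\ q(x)\ge q_0\}$$
contains any prescribed $x_0\ne0$ in its interior. The field has no zero on $\mathcal K$ and points strictly inward across each of its five boundary pieces. Regularization changes the field on $\mathcal K$ by $O(\tau)$, so both properties persist for small $\tau$. $\square$

*Proof of Remark 1.* For the $k$-step trace, extend the path from $c_a$ to $o$ so that it pays $a$ again exactly $k+1$ steps after the decision. The flow is unchanged, because $v_j=0$ for $j>k$. In stationarity the first two payments cancel, since $g=\rho$. Before rescaling the rewards,
$$J(\pi)=(1-p)\rho^{k+1}\big(d_\pi(1)y_1+d_\pi(2)y_2\big).$$
Every periodic orbit encloses the origin, so this takes both signs along it. $\square$

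### B.2 Proof of Theorem 2

Take $\mathcal K$ as above. Here $F_x$ is diagonal with entries $d_\pi(u)(1-y_u^2)$, so $F_x\succeq\mu I$ on $\mathcal K$ for some $\mu>0$. The policy, the scores, $F_x$ and $\theta^*(x)$ are bounded and globally Lipschitz in $x$, and $\|\theta^*\|_2\le1$. Constants $C$ below do not depend on $T$ or the step sizes. We may assume that $\epsilon$ is small.

Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$, and define
$$\Delta_t=\theta_t-\theta^*(x_t),\qquad\chi_t=\langle\Delta_t,\ \delta_tz_t+F_{x_t}\Delta_t\rangle .$$
The variable $\chi_t$ is bounded and $\mathcal F_{t+1}$-measurable. Since projection is nonexpansive, whenever $x_t\in\mathcal K$,
$$\|\Delta_{t+1}\|_2^2\le(1-2\alpha\mu)\|\Delta_t\|_2^2+2\alpha\chi_t+C(\alpha^2+\beta). \tag{4}$$

We control $\chi_t$ by the frozen-chain comparison of Zou et al. (2019). Fix $\ell$ and $t\ge2\ell$, and make three replacements.

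1. Truncate the trace at lag $\ell$. This costs $C\sum_{j>\ell}w_j$.
2. Freeze $(x,\theta,\eta)$ at time $t-2\ell$, both in $\chi_t$ and in the sampling policy. Coupling the actions step by step, this costs $C\ell^2(\alpha+\beta+\gamma)$.
3. Replace the law of the frozen chain at time $t-\ell$ by its stationary law. This costs $C\rho^\ell$.

By Proposition 1, the resulting mean is zero up to the truncated tail. So for any $\iota>0$, choosing $\ell$ large and then the step sizes small gives $|\mathbb E[\chi_t|\mathcal F_{t-2\ell}]|\le\iota$.

Along each residue class modulo $2\ell+1$, the variables $\chi_i-\mathbb E[\chi_i|\mathcal F_{i-2\ell}]$ are bounded martingale differences. The weights $2\alpha(1-2\alpha\mu)^{t-1-i}$ sum to at most $1/\mu$, and their squares sum to $O(\alpha)$. Terms with $i<2\ell$ contribute $O(\ell\alpha)$. By Azuma's inequality and a union bound, with probability at least $1-(2\ell+1)Te^{-c/\alpha}$,
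$$2\alpha\sum_{i<t}(1-2\alpha\mu)^{t-1-i}\chi_i\le3\iota/\mu\qquad\text{for all }t\le T .$$
On this event, up to the first exit from $\mathcal K$, inequality (4) gives
$$\|\Delta_t\|_2^2\le4B^2e^{-2\alpha\mu t}+3\iota/\mu+C(\alpha+\beta/\alpha).$$
For small $\iota$ and $c$, this is at most $\epsilon^2$ once $t\ge t_0=C_\epsilon/\alpha$.

Before time $t_0$ the actor moves at most $BC_\epsilon\beta/\alpha$, so it remains inside $\mathcal K$. Afterwards its step is within $\beta\epsilon$ of $\beta\theta^*(x_t)$. The field strictly improves each of the five constraints defining $\mathcal K$ in a neighborhood of the points where that constraint is tight. For small $\epsilon$ and $\beta$, the actual step does so too. Hence there is no exit by time $T$. $\square$

## Appendix C. Critical Temperature Analysis

### C.1 Proofs of Theorems 3 and 4(i)

Let $\mathcal E(\xi)$ be the sum in (2). Suppose it is $L'$-Lipschitz in sup norm with $L'<\tau$. Then $\xi\mapsto(R+\mathcal E(\xi))/\tau$ has a unique fixed point $\xi^*$. Variation of constants and Grönwall's inequality give
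$$\|\xi_t-\xi^*\|_\infty\le e^{-(\tau-L')t}\|\xi_0-\xi^*\|_\infty .$$
The map $\xi\mapsto\omega$ is $(1-g)^{-1}$-Lipschitz, so the policy converges at the same rate.

Lemma 2 and $\Lambda_j\le\sigma_j$ allow $L'=L$, which proves Theorem 3.

In Theorem 4 the only nonzero defect is $e_{k+1}=-g^{k+1}$. Lemmas 1 and 2 allow
$$L'=g^{k+1}\Big(\tfrac12\Lambda_{k+1}+\tau(2+\log A)\sigma_{k+1}\Big)\le(1+o(1))\tau_k^*+o(1)\,\tau ,$$
where the $o(1)$ terms depend only on $k$, $g$ and $A$. If $\tau\ge(1+\epsilon)\tau_k^*$ and $k$ is large, then $\tau-L'\ge\epsilon\tau/4$. $\square$

### C.2 Proof of Theorem 4(ii)

We first work at $\tau=\tau_k^*/\mu$. The constants $\mu>1$ and $\kappa\in(0,1/6]$ will be chosen in Step 3, independently of $k$. Expectations refer to the kernel $\tilde P$.

**Step 1 (The MDP).** A state is $s=(u,b)$, with a label $u\in\{1,2\}$ and a register $b=(b_0,\dots,b_k)\in\{\pm1\}^{k+1}$. Action $a\in\{\pm1\}$ shifts the register to $b'=(b_1,\dots,b_k,a)$. Independently, the label switches with probability $\kappa/k$. When it switches from $1$ to $2$, the new register is negated. The distribution $\nu$ is uniform.

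Let $\psi(t)$ be $t/k^{1/4}$ clipped to $[-1,1]$, and define
$$G(b)=\sum_{j=0}^kg^jb_j,\qquad S(b)=\sum_{j=1}^k(b_j-gb_{j-1}),\qquad\Phi(b)=G(b)\,\psi(S(b)).$$
Note that $\Phi(-b)=\Phi(b)$. We also write $\Phi(s)$ for $\Phi(b)$. Set
$$\pi^\circ(a|s)=\frac{1+g\,ab_k}2,\qquad R(s,a)=-\tfrac12\big(\Phi(b)-g\Phi(b')\big)+\tau\log\pi^\circ(a|s).$$
We have $G(b)-gG(b')=b_0-g^{k+1}a$ and $|S(b)-S(b')|\le4$. Therefore
$$|\Phi(b)-g\Phi(b')|\le1+g^{k+1}+\frac{4k^{-1/4}}{1-g}.$$
Since $\tau\to0$, the rewards lie in an interval of length $1+o(1)$. They are normalized in Step 5.

Every softmax policy can be written uniquely as $\pi(a|s)\propto\pi^\circ(a|s)e^{ax(s)}$. Let $\mathrm{KL}(s)$ be the divergence of $\pi(\cdot|s)$ from $\pi^\circ(\cdot|s)$. The $\Phi$ terms in (1) telescope, giving
$$Q^\pi(s,a)=-\tfrac12\Phi(s)-\tau\log\frac{\pi(a|s)}{\pi^\circ(a|s)}+W(s,a),$$
$$W(s,a)=\mathbb E\Big[\tfrac12g^{k+1}\Phi(s_{k+1})-\tau\sum_{j=1}^kg^j\,\mathrm{KL}(s_j)\,\Big|\,X_0=(s,a)\Big].$$
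Thus the flow is
$$\dot x=-\tau x+U^x,\qquad U^x(s)=\tfrac12\big(W(s,1)-W(s,-1)\big), \tag{5}$$
where $U^x$ is bounded and smooth in $x$.

Let $\mathcal V_i$ be the space of functions $x(u,b)$ that do not depend on $b_0,\dots,b_{i-1}$. We claim that
$$x\in\mathcal V_i\ \Longrightarrow\ U^x\in\mathcal V_{i+1}\qquad(0\le i\le k). \tag{6}$$
Indeed, for such $x$ the policy and $\mathrm{KL}$ read only the label and the register positions $i,\dots,k$. From time $1$ onward, these positions hold none of the initial entries $b_0,\dots,b_i$. The register at time $k+1$ holds no initial entry at all. This proves (6).

In particular, the plane $\mathcal V_{k+1}$, on which $x(u,b)=x_u$, is invariant.

**Step 2 (Limit of the planar field).** On this plane put $n_k=\sqrt{k(1-g^2)}$, $\zeta_u=n_kx_u$ and $\zeta=\zeta_1+\mathrm i\zeta_2$. Let $N_t$ be a Poisson process of rate $\kappa$, and define
$$\Theta=\int_0^1\mathrm i^{N_t}\,dt,\qquad f(t)=\int_0^te^{-y^2/2}\,dy .$$
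We claim that, uniformly on compact sets of $\zeta$,
$$\dot\zeta/\tau\ \longrightarrow\ \Psi(\zeta):=-\zeta+\mu\,\mathbb E\big[f(\operatorname{Re}\Theta\zeta)+\mathrm if(\operatorname{Im}\Theta\zeta)\big]. \tag{7}$$
It suffices to prove this along any convergent sequence of points $\zeta$.

Let $\varsigma_j\in\{\pm1\}$ be the product of the register's sign changes up to time $j$, and put $\tilde a_j=\varsigma_ja_j$. At time $k+1$ the register is $\pm\tilde a$, where $\tilde a=(\tilde a_0,\dots,\tilde a_k)$ and $\tilde a_0=a_0$.

Condition on the whole sequence of labels. For $j\ge1$, the law of $\tilde a_j$ given the past is proportional to
$$(1+g\tilde a_j\tilde a_{j-1})\exp(\tilde a_j\varsigma_jx_{u_j}).$$
The bounded variable $\tilde a_j-g\tilde a_{j-1}$ therefore has conditional mean $(1-g^2)\varsigma_jx_{u_j}+O(1/k)$ and conditional variance $1-g^2+O(k^{-1/2})$. By the martingale central limit theorem,
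$$\frac{S(\tilde a)}{n_k}-\frac1k\sum_{j=1}^k\varsigma_j\zeta_{u_j}$$
tends to a standard normal law, uniformly over label sequences. This remains true after conditioning on the first $\ell$ actions, for any fixed $\ell$.

After $n$ label switches, $\varsigma_j\zeta_{u_j}$ equals $\operatorname{Re}(\mathrm i^n\zeta)$ if $u_0=1$, and $\operatorname{Im}(\mathrm i^n\zeta)$ if $u_0=2$. Its average over $j$ thus tends in law to $\operatorname{Re}\Theta\zeta$ or $\operatorname{Im}\Theta\zeta$, respectively. Since $k^{1/4}=o(n_k)$, we may replace $\psi$ by the sign function. A unit-variance normal variable with mean $t$ has expected sign $\sqrt{2/\pi}\,f(t)$.

Up to an error $g^\ell/(1-g)$, the factor $G(\tilde a)$ depends only on the first $\ell$ actions. For each fixed $j$, the conditional mean of $\tilde a_j$ tends to $g^ja_0$, uniformly over label sequences. Letting $k\to\infty$ and then $\ell\to\infty$ gives
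$$\mathbb E[\Phi(s_{k+1})\mid u_0=1,\ a_0]\ \longrightarrow\ \frac{a_0}{1-g^2}\sqrt{2/\pi}\;\mathbb Ef(\operatorname{Re}\Theta\zeta).$$
The same holds with $\operatorname{Im}$ when $u_0=2$.

The divergences are $O(1/k)$, so they contribute $O(n_k/k)=o(1)$ to $\dot\zeta/\tau$. Finally,
$$n_k\cdot\frac{g^{k+1}}2\cdot\frac{\sqrt{2/\pi}}{1-g^2}=\tau_k^*=\mu\tau .$$
Substituting into (5) proves (7).

**Step 3 (A rotating annulus).** Write
$$\mathbb E\Theta=\int_0^1e^{(\mathrm i-1)\kappa t}\,dt=c_1+\mathrm ic_2 .$$
Then $c_2>0$, $c_1<1$, and $c_1\to1$ as $\kappa\to0$. Fix $\kappa$ so that $c_1>1-\epsilon$.

Since $f(t)=t-t^3/6+O(t^5)$ and $|\Theta|\le1$,
$$
\begin{aligned}
\operatorname{Re}(\bar\zeta\,\Psi)&=(\mu c_1-1)|\zeta|^2-\tfrac\mu6\,\mathbb E\big[\zeta_1(\operatorname{Re}\Theta\zeta)^3+\zeta_2(\operatorname{Im}\Theta\zeta)^3\big]+O(|\zeta|^6),\\
\operatorname{Im}(\bar\zeta\,\Psi)&=\mu c_2|\zeta|^2+O(|\zeta|^4),
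\end{aligned}
$$
uniformly for bounded $\mu$. With probability at least $5/6$ we have $\Theta=1$, and the expression in brackets is then at least $|\zeta|^4/2$. It is always at least $-|\zeta|^4$. Its expectation is therefore at least $|\zeta|^4/4$.

Choose $r$ small enough for two things to hold. At $\mu=1/c_1$, the field points strictly inward on $|\zeta|=r$. For all $\mu$ near $1/c_1$, its angular velocity is positive on $0<|\zeta|\le r$.

Now fix $\mu$ slightly above $1/c_1$, keeping the inward condition and $\mu(1-\epsilon)<1$. Since $\mu c_1>1$, the field points strictly outward on some circle $|\zeta|=r'<r$.

By (7), these strict inequalities hold on the annulus $r'\le|\zeta|\le r$ for the true planar field when $k$ is large. The annulus traps trajectories and has positive angular velocity. By Poincaré–Bendixson, it contains a periodic orbit.

**Step 4 (Attraction to the plane).** Fix such a $k$. Solutions of (5) starting in a bounded set remain in a fixed ball, on which $U^x$ is $C$-Lipschitz for some $C$. Let $D_i(t)$ be the Euclidean distance from $x_t$ to $\mathcal V_i$. Then $D_0=0$, and (6) gives, for upper right derivatives,
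$$\dot D_{i+1}\le-\tau D_{i+1}+CD_i\qquad(0\le i\le k).$$
Since $D_i(0)\le D_{k+1}(0)$, induction yields
$$D_{k+1}(t)\le C'e^{-\tau t/2}D_{k+1}(0).$$

Start close enough to an interior point of the annulus. The velocity of the projection of $x_t$ onto the plane then stays uniformly close to the planar field. So the projection remains in the annulus and rotates at a rate bounded away from zero. As $x_t$ is bounded, the policy does not converge. These starting points form an open set.

**Step 5 (Normalization).** Multiplying $R$ and $\tau$ by the same positive constant only rescales time. Adding a constant to $R$ does not affect the policy. Given $0<\tau'\le(1-\epsilon)\tau_k^*$, multiply both by
$$\tau'/\tau\le\mu(1-\epsilon)<1 .$$
For large $k$ the rewards now fit in an interval of length one, and can be shifted into $[0,1]$. The resulting MDP has the required properties at temperature $\tau'$. $\square$
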